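# MC-Pseudolabel Beyond Affine Grouping Functions: Arbitrary Dynamics on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the convergence guarantee of MC-Pseudolabel, the algorithm of Wu, Liu, Cui and Wu for multicalibration with label-dependent grouping functions, can be extended. Their guarantee covers one affine grouping function class on Gaussian data. For every feasible affine class, we prove that the algorithm either never moves or converges to the most accurate multicalibrated predictor. One quadratic function breaks this dichotomy. Beyond affine classes, every update obeys two elementary laws, and we show that on linear predictors there are essentially no others. Every rational map that obeys them strictly is the exact update for a finite-dimensional polynomial class. With irrelevant covariates appended, degree seven suffices to produce spurious limits, cycles and chaos, all for the same multicalibration constraints. Deciding whether the algorithm reaches the invariant predictor is PSPACE-hard. A similar theorem holds with rounding, bounded labels and finitely many environments.

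## 1 Introduction

Multicalibration [9] asks that the residual of a predictor be uncorrelated with a class $\mathcal H$ of grouping functions on each level set. Wu, Liu, Cui and Wu [17] allow these functions to depend on the label:
$$\mathbb E[h(X,Y)\,(Y-f(X))\mid f(X)]=0\qquad\text{for all }h\in\mathcal H.\tag{1}$$
When $\mathcal H$ consists of the density ratios of a set of environments, they show that (1) is equivalent to invariance [3]. Their algorithm, MC-Pseudolabel, repeats two regressions. It regresses $Y$ on $\mathcal H$ within each level set of $f$, which gives a pseudolabel $\tilde f(X,Y)$. It then fits the next predictor to the pseudolabel:
$$f^+(X)=\mathbb E[\tilde f(X,Y)\mid X].\tag{2}$$

If the grouping functions ignore the label, step (2) does nothing and the risk decreases. Convergence proofs for multicalibration boosting rest on such descent [6, 8, 18]. With joint grouping functions the risk can increase. For this case, Wu et al. prove convergence when $X=(\Phi,\Psi)$ and $Y$ are jointly Gaussian and $\mathcal H$ consists of the affine members of
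$$\mathcal H_{2,\Phi}=\{h:\ \mathbb E[h\mid\Phi,Y]\text{ is constant}\}.$$
The limit is the invariant predictor $f_\Phi=\mathbb E[Y\mid\Phi]$ [17, Theorem 5.2].

We show that affinity is essential, even for Gaussian data. Our main result has the form of the Sonnenschein–Mantel–Debreu theorem in economics [14, 11, 5]: the obvious restrictions on the dynamics turn out to be the only ones.

**Our contributions.**

1. We solve the dynamics for every feasible affine class on Gaussian data. Outside an explicit degenerate case, the algorithm finds the most accurate of all multicalibrated predictors, linear or not. With one quadratic grouping function, it can instead discard $\Phi$ and keep only $\Psi$.

2. We characterize the possible updates on linear predictors, up to closure, by two laws. The updates are realized by adding functions that change no multicalibration error. So one set of constraints, with $f_\Phi$ as its unique optimum, is compatible with spurious limits, cycles and chaos.

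3. We prove that convergence to $f_\Phi$ is PSPACE-hard to decide for Gaussian data and subspaces of $\mathcal H_{2,\Phi}$ of degree at most seven.

4. We show that arbitrary behavior persists with rounding, for general bounded data and classes spanned by the density ratios of finitely many environments.

Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Pseudolabels and Convergence under Affine Grouping Functions

### 2.1 MC-Pseudolabel with Joint Grouping Functions

**Settings.** Predictors are square-integrable functions of $X$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $R(f)=\|Y-f\|^2$ for the risk, and $m=\mathbb E[Y\mid X]$ for the Bayes predictor. A *class* is a finite-dimensional space of square-integrable functions of $(x,y)$ that contains the constants. It is *feasible* if some predictor satisfies (1).

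**Definition 2.1 (Population MC-Pseudolabel).** On each level set of $f$, the pseudolabel $\tilde f$ is the least-squares fit of $Y$ by a member of $\mathcal H$. The update $f^+$ is given by (2). The run is $f_0=m$, $f_{t+1}=f_t^+$. The audit value is $\Delta(f)=R(f)-\|Y-\tilde f\|^2=\|\tilde f-f\|^2$.

This is the iteration analyzed in [17, Theorem 5.2]. A small audit value certifies approximate multicalibration [17, Theorem 5.1]. We omit the stopping test, which only selects one of the iterates. Rounding is restored in Section 5.

**Definition 2.2 (Identification).** A class *identifies* $f_\Phi$ if $f_\Phi$ is multicalibrated and every multicalibrated $f$ satisfies $R(f)=R(f_\Phi)+\|f-f_\Phi\|^2$.

By *Gaussian data* we mean a nondegenerate normal vector $(\Phi,\Psi,Y)$. After an affine change of variables that preserves the information in $\Phi$,
$$X=(\Phi,\Psi)\sim\mathcal N(0,I_d),\qquad Y=\beta\cdot X+\sigma N,$$
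where $\sigma>0$ and $N\sim\mathcal N(0,1)$ is independent of $X$. Note that $N$ is a linear function of $(X,Y)$. A vector $w\in\mathbb R^d$ *uses* $\Psi$ if its $\Psi$-block is nonzero.

### 2.2 Affine Classes Imply Convergence

**Theorem 2.3 (Affine Classes).** Consider Gaussian data and a feasible class $\mathcal H$ of affine functions.

1. If $m=\mathbb E[h\mid X]$ for some $h\in\mathcal H$, then $f_t=m$ for all $t$.
2. Otherwise there is a unique multicalibrated predictor $f^\star$ of least risk, and $f_t\to f^\star$. If $f^\star\ne m$ is the only multicalibrated predictor, then $\|f_t-f^\star\|=\Theta(1/t)$. In all other cases the convergence is geometric.

**Remark 2.4.** (1) For the class of Wu et al., statement 1 applies exactly when $f_\Phi$ is constant. Their theorem therefore needs to exclude the case where $f_\Phi$ is constant and $m$ is not. (2) The slow rate occurs, for example, for $Y=X_1+N$ and $\mathcal H=\mathrm{span}\{1,\,2X_2+N\}$.

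The dichotomy fails at degree two.

**Proposition 2.5 (A Purely Spurious Limit).** Let $\Phi,\Psi\sim\mathcal N(0,3)$ and $N\sim\mathcal N(0,1)$ be independent, and let
$$Y=2\Phi+3\Psi+9N,\qquad \mathcal H=\mathrm{span}\{1,\ \Phi+\Psi-N,\ \Phi+N^2\}.$$
Then $f_\Phi=2\Phi$ is the only multicalibrated predictor, but $f_t\to3\Psi$.

## 3 Pseudolabels and Universality under Polynomial Grouping Functions

### 3.1 Two Laws of the Update

**Proposition 3.1 (Necessary Laws).** For any data, class and predictor,
$$\mathbb E[f^+-m\mid f]=0,\qquad \mathbb E[f^+(f^+-m)\mid f]\le\tfrac14\,\mathbb E[(Y-m)^2\mid f].\tag{3}$$
For Gaussian data, $f=\theta\cdot x$ and $f^+=w\cdot x$, these laws read
$$\theta\cdot(w-\beta)=0,\qquad w\cdot(w-\beta)\le\sigma^2/4.\tag{4}$$

The first law plays the role of Walras' law. The second confines $w$ to a ball that has $\beta$ in its interior. We say that the laws hold *strictly* if the inequality is strict.

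The update depends only on the level sets of $f$. On linear predictors it is therefore an even function on the unit sphere $\mathbb S\subset\mathbb R^d$.

**Definition 3.2 (Rule).** Let $\Gamma\subseteq\mathbb S$ be the zero set of an even polynomial; $\Gamma=\mathbb S$ is allowed. A *rule* is a map $T=A/q:\Gamma\to\mathbb R^d$, where $A$ and $q$ are even polynomials and $q$ has no zero on $\Gamma$, such that $w=T(\theta)$ satisfies (4) strictly for all $\theta\in\Gamma$.

### 3.2 Every Rule Is an Update

**Definition 3.3 (Equivalence and Saturation).** A function $h$ is *null* if $\mathbb E[h\mid X]=\mathbb E[hY\mid X]=0$. Two classes are *equivalent* if each member of either differs from some member of the other by a null function. A class *saturates* $\theta$ if, on every hyperplane $\{\theta\cdot x=v\}$, each affine function of $(x,y)$ agrees with some member of the class.

Adding a null function to $h$ leaves the left side of (1) unchanged for every $f$. Equivalent classes thus have the same multicalibration errors and the same multicalibrated predictors.

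**Lemma 3.4 (The Cubic Class).** For Gaussian data, let $\mathcal G_3$ consist of the polynomials of degree at most three in $\mathcal H_{2,\Phi}$. Then $\mathcal G_3$ identifies $f_\Phi$ and saturates every $\theta$ that uses $\Psi$.

**Theorem 3.5 (Universality).** Consider Gaussian data, a class $\mathcal G$ of polynomials of degree at most $\ell$, where $\ell\ge1$, and a rule $T$ on $\Gamma$. There is a polynomial class $\mathcal H$, equivalent to $\mathcal G$, such that
$$(\theta\cdot x)^+=T(\theta)\cdot x\qquad\text{and}\qquad\Delta(\theta\cdot x)\ge\sigma^2/4$$
for every $\theta\in\Gamma$ that $\mathcal G$ saturates.

Suppose that Gaussian covariates independent of $(X,Y)$ may be appended to $\Psi$. Then $\mathcal H$ can be chosen to have degree at most $\ell+4$, and to lie in $\mathcal H_{2,\Phi}$ whenever $\mathcal G$ does.

**Remark 3.6.** (1) The class of all affine functions saturates every direction, and rules on $\mathbb S$ are dense among the continuous even maps that obey (4), by Lemma B.2. Hence (4) describes exactly the uniform closure of the continuous maps $\mathbb S\to\mathbb R^d$ that occur as updates. (2) One may take for $\mathcal G$ any polynomial class containing $\mathcal G_3$, so further invariance constraints do not help. No hypothesis that is stated in terms of multicalibration errors, and that such a class satisfies, can restrict the dynamics on predictors that use $\Psi$.

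The proof uses null functions as extra coordinates. We tie these coordinates together by curl-type relations. On a level set of $\theta\cdot x$, the relations force the regression residual to contain the vector of all monomials in $\theta$ of a given degree. Any polynomial in $\theta$ of that degree can then be read off linearly. The residual must also be orthogonal to the fit. This is a sum-of-squares identity, which the second law and a theorem of Reznick [12] provide.

## 4 Structure of Trajectories

**Corollary 4.1 (Arbitrary Runs).** Consider Gaussian data with $m\ne f_\Phi$. After independent covariates are appended, each of the following is the run of a class $\mathcal H\subset\mathcal H_{2,\Phi}$ of degree at most seven. This class is equivalent to $\mathcal G_3$ and identifies $f_\Phi$.

1. *Any finite path.* We have $f_t=w_t\cdot x$ for $t\le n+1$. Here $w_0=\beta,w_1,\dots,w_n$ are pairwise non-parallel and use $\Psi$, and each pair $(w_t,w_{t+1})$ satisfies (4) strictly.
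2. *Any calibrated limit.* We have $f_t\to w\cdot x$ geometrically. Here $w\cdot x$ is any calibrated linear predictor such that $w$ uses $\Psi$.
3. *Any polynomial system.* For all $t$, the predictor $f_t$ is a positive multiple of $(\beta+\epsilon(\tau^t(z_0)-z_0))\cdot x$. Here $\tau$ is any polynomial self-map of the unit sphere of $\beta^\perp$, $z_0$ is any point of that sphere, and $\epsilon>0$ is small enough.

For $d\ge3$ and a unit vector $e\perp\beta$, the map $\tau(z)=2(z\cdot e)z-e$ doubles angles on each great circle through $e$. Statement 3 then gives cycles of every period, as well as chaotic runs that are dense in a closed curve.

For feasible affine classes, the limit has a closed form (Appendix B.1). For polynomial classes, no efficiently checkable condition characterizes convergence to $f_\Phi$ unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 4.2 (Hardness of Convergence).** The input is a rational covariance matrix of centered Gaussian data, together with rational polynomials of degree at most seven. These span a class $\mathcal H\subset\mathcal H_{2,\Phi}$ that identifies $f_\Phi$. It is PSPACE-hard to distinguish the following cases.

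1. $f_t=f_\Phi$ for all large $t$.
2. $\|f_t-f_\Phi\|\ge\|f_0-f_\Phi\|=1$ for all $t$.

## 5 Universality with Rounding and Bounded Density Ratios

We now drop normality and let $Y\in[0,1]$, which includes binary labels. The algorithm rounds $f_t$ to a grid before forming its level sets, so that these have positive probability.

**Assumption 5.1 (Overlap).** Let $\mathcal B$ be a finite family of covariate sets of positive probability. For some $c>0$:

1. $\mathrm{Var}(Y\mid X)>0$, and $P(dy\mid x)=\rho(x,y)\,P(dy\mid\Phi(x))$ with $\rho\ge c$.
2. $P(X\notin B\mid\Phi)\ge c$ for all $B\in\mathcal B$, and $P(X\in B'\setminus B)>0$ for all distinct $B,B'\in\mathcal B$.

**Theorem 5.2 (Universality from Environments).** Under Assumption 5.1, choose for each $B\in\mathcal B$ a bounded function $T_B(x)$ such that $f^+=T_B$ satisfies (3) strictly when conditioned on $X\in B$. Append one independent uniform covariate to $\Psi$. For every $\eta\in(0,1)$ there are $|\mathcal B|+2$ environments with the following properties.

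1. Their uniform mixture is the source distribution, they share the law of $(\Phi,Y)$, and their density ratios lie in $[1-\eta,1+\eta]$.
2. The span $\mathcal H$ of their density ratios identifies $f_\Phi$.
3. Whenever $B\in\mathcal B$ is a level set of the rounded predictor, the next predictor equals $T_B$ on $B$.

**Example 5.3 (A Two-Cycle).** Let $\Phi,\Psi_1$ be independent uniform signs, and let $\Psi_2$ be a sign with conditional mean $(\Phi+\Psi_1)/4$. Let $Y$ be binary with $m=\frac12+\frac{\Phi+\Psi_1}{20}$, and put $f'=\frac12+\frac{\Psi_2}5$. Prescribe $f'$ on the three level sets of $m$, and $m$ on the two level sets of $f'$. The first law holds. In the second, the left side is at most $0.04$ and the right side is at least $0.06$. So there are seven environments for which the algorithm, rounding to multiples of $1/20$, alternates between $m$ and $f'$ forever.

## 6 Conclusion

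On Gaussian data, the guarantee for MC-Pseudolabel extends to all feasible affine classes, apart from an explicit degenerate case, and it fails at degree two. For polynomial classes the dynamics are essentially unrestricted. The cause is that the regression step depends on the conditional covariances of the grouping functions, which multicalibration does not see. A broader guarantee has to restrict these covariances or change the update.

## A Related Work

**Multicalibration.** MC-Pseudolabel extends LSBoost, whose convergence was proved by Globus-Harris et al. [6]. Haimovich et al. [8] and Ye and Li [18] give rates for more general boosting schemes. Their auditors depend on covariates and predictions, but not on labels. Joint grouping functions, the space $\mathcal H_{2,\Phi}$ and the algorithm are due to Wu et al. [17]. We know of no earlier convergence theorem for label-dependent classes other than theirs, which Theorem 2.3 generalizes.

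**Limits of Invariant Learning.** Wald et al. [16] connect invariance with calibration across domains. Rosenfeld et al. [13] and Kamath et al. [10] show that invariance objectives can have the wrong optimum. Gu et al. [7] show that finding a linear invariant set is NP-hard. In our constructions the constraints have the right optimum, and the failure lies in the iteration.

**Arbitrary Dynamics.** The form of Theorem 3.5 is borrowed from the characterization of excess demand functions [14, 11, 5]. Universality and hardness are known for replicator dynamics [1, 2] and online gradient descent [4], by different constructions. The idea that curl-type relations tie the amplitude of a plane wave to its direction comes from compensated compactness [15]. We also use Gaussian integration by parts and Reznick's theorem [12].

## B Theory

We use the normal equations throughout. A function $\tilde f$ is the pseudolabel if and only if it agrees with a member of $\mathcal H$ on each level set of $f$, and $\mathbb E[h(Y-\tilde f)\mid f]=0$ for all $h\in\mathcal H$. In particular, multicalibrated predictors are fixed points. They also satisfy
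$$\langle h,Y-f\rangle=0\quad(h\in\mathcal H),\qquad\langle f,m-f\rangle=0.\tag{5}$$

**Lemma B.1.** If $\mathcal H\subset\mathcal H_{2,\Phi}$ contains some $h$ with $\mathbb E[h\mid X]=m-f_\Phi$, then $\mathcal H$ identifies $f_\Phi$.

*Proof.* Conditioning on $(\Phi,Y)$ shows that $f_\Phi$ is multicalibrated. Since $\mathbb Eh=0$, we have $\mathbb E[h\mid\Phi,Y]=0$, and so $\langle h,Y\rangle=0$. For multicalibrated $f$, (5) now gives
$$\langle Y-f_\Phi,f-f_\Phi\rangle=\langle m-f_\Phi,f\rangle=\langle h,f\rangle=0.$$
The claim follows by Pythagoras. ∎

### B.1 Pseudolabels and Convergence under Affine Grouping Functions

**Proof of Theorem 2.3.** Let $H$ be the space of centered members of $\mathcal H$. For linear $f$, the pseudolabel is the orthogonal projection of $Y$ onto $H+\mathbb Rf$, because the residual of this projection is independent of that space. Likewise, a linear predictor that satisfies (5) is multicalibrated.

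*Statement 1.* Here $m+\lambda N\in H$ for some $\lambda$. If $\lambda\ne0$, then $Y\in H+\mathbb Rm$, so the pseudolabel is $Y$ and $m^+=m$. If $\lambda=0$, then (5) gives $\|m-f\|^2=0$ for any multicalibrated $f$. By feasibility, $m$ is multicalibrated and hence fixed.

*Statement 2: coordinates.* Let $H_0$ consist of the members of $H$ that depend only on $x$. If $H=H_0$, then $m$ is multicalibrated and we are done. Otherwise
$$H=H_0\oplus\mathbb Ru,\qquad u=ce_1+sN,\qquad c^2+s^2=1,\quad s>0,$$
where $e_1\perp H_0$ is a linear function of $x$ of norm one. Feasibility forces $c\neq0$, since $\langle N,Y-f\rangle=\sigma$.

By hypothesis $m\notin H_0+\mathbb Re_1$. After rescaling $Y$, we can write $m=m_0+ae_1+e_2$, where $m_0\in H_0$ and $e_2$ has norm one and is orthogonal to $H_0$ and $e_1$. Put $p_*=a+\sigma s/c$. We choose the sign of $e_1$ so that $p_*\ge0$.

*The optimum.* By (5), every multicalibrated predictor has the form $f=m_0+p_*e_1+qe_2+w$, where $w$ is orthogonal to $H_0,e_1,e_2$ and
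$$q^2-q+p_*(p_*-a)+\|w\|^2=0.$$
So $q^2-q+p_*(p_*-a)$ has real roots $q_-\le q_+$, with $q_++q_-=1$, and $q\in[q_-,q_+]$. The risk $R(f)=\|Y\|^2-\langle f,m\rangle$ is strictly decreasing in $q$. Both predictors $m_0+p_*e_1+q_\pm e_2$ are multicalibrated. Hence
$$f^\star=m_0+p_*e_1+q_+e_2$$
is the unique optimum. It is the only multicalibrated predictor exactly when $q_+=q_-$.

*The recursion.* Let $f=m_0+pe_1+qe_2$ with $q>0$, and put $z=sp/q$. Define
$$u'=se_1-cN,\qquad\nu=\langle Y,u'\rangle=sa-\sigma c,\qquad\pi=sp_*.$$
The component of $f$ orthogonal to $H$ is $q(zu'+e_2)$. The projection of $Y$ onto $H$ is $m_0+cp_*u$. Therefore
$$f^+=m_0+(c^2p_*+szq^+)e_1+q^+e_2,\qquad q^+=\frac{1+\nu z}{1+z^2}.\tag{6}$$
As long as $1+\nu z_t>0$, the run starts at $z_0=sa=\pi-\sigma s^2/c$ and follows
$$z_{t+1}=\varphi(z_t),\qquad\varphi(z)=s^2z+c^2\pi\,\frac{1+z^2}{1+\nu z}.$$
Put $z_*=\pi/q_+\ge0$. We have $\pi-\nu=\sigma/c$ and $q_+q_-=\pi\sigma/c$. These identities give
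$$\sigma z_*=cq_-,\qquad1+\nu z_*=q_+(1+z_*^2),$$
and the factorization
$$\varphi(z)-z=(z_*-z)\,\kappa(z),\qquad\kappa(z)=\frac{c^2q_+-\sigma cz}{1+\nu z}.$$

*Case $c>0$.* Here $q_-\ge0$ and $q_+\le1$, so $z_0<\pi\le z_*$. On $[z_0,z_*)$ the numerator of $\kappa$ exceeds $c^2(q_+-q_-)\ge0$. The denominator minus the numerator is the affine function $1-c^2q_++z_0z$. It is positive at $z_0$. At $z_*$ it equals $s^2q_++c^2q_-+\pi z_*>0$. Thus $1+\nu z>0$ on $[z_0,z_*]$ and $0<\kappa<1$ on $[z_0,z_*)$. It follows that $z_t$ increases to $z_*$.

*Case $c<0$.* Here $z_0>0$ and $\nu>0$. So $\varphi$ preserves $(0,\infty)$, and $\kappa>0$ there. If $\pi=0$, then $z_t=s^{2t}z_0\to0=z_*$. If $\pi>0$, we use that $z\varphi(z)$ is strictly increasing. Together with $\kappa>0$, this places $\varphi(z)$ strictly between $z$ and $z_*^2/z$ whenever $z\ne z_*$. So $\varphi$ strictly decreases $|\log(z/z_*)|$ away from $z_*$. The run stays in a compact subset of $(0,\infty)$, and by continuity its only limit point is $z_*$.

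*Rates.* By (6), $f_t\to f^\star$. Near the limit, $f_{t+1}$ is a smooth function of $z_t$, and $z_t$ is a smooth function of $f_t$. So it suffices to find the rate of $z_t$. If $q_+>q_-$, then
$$\kappa(z_*)=\frac{c^2(2-1/q_+)}{1+z_*^2}\in(0,2),$$
and the rate is geometric. If $q_+=q_-=\frac12$, then $c>0$ and $\kappa(z)=\sigma c(z_*-z)/(1+\nu z)$. The increments of $1/(z_*-z_t)$ then tend to a positive constant, so $z_*-z_t=\Theta(1/t)$. ∎

**Proof of Proposition 2.5.** A direct check shows that $2\Phi$ is multicalibrated. For any multicalibrated $f$, (5) gives $\langle\Phi,f\rangle=6$, $\langle\Psi,f\rangle=0$ and $\|f\|^2=12$. Hence $\|f-2\Phi\|^2=0$.

Let $f$ be a nonzero multiple of $\Phi+z\Psi$. In the span of $\Phi,\Psi,N,N^2-1$, the orthogonal complement of $f$ and the two centered grouping functions is spanned by
$$\xi=-2z\Phi+2\Psi+6(1-z)N+3z(N^2-1).$$
The functions $\xi$ and $h-\mathbb E[h\mid f]$, for $h\in\mathcal H$, depend only on $(\Psi-z\Phi,N)$. This pair is independent of $f$, so orthogonality also holds on each level set. Thus $\tilde f=Y-\langle Y,\xi\rangle\xi/\|\xi\|^2$.

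Since $\langle Y,\xi\rangle=72-66z$ and $\|\xi\|^2=66z^2-72z+48$, we get
$$f^+=\frac{16\,\Phi+(33z^2-14z)\,\Psi}{11z^2-12z+8},\qquad z^+=\frac{z(33z-14)}{16}.$$
The run starts at $z_0=3/2$, and $z^+\ge2z$ whenever $z\ge3/2$. So $z_t\to\infty$ and $f_t\to3\Psi$. ∎

### B.2 Pseudolabels and Universality under Polynomial Grouping Functions

For Gaussian data and $\theta\in\mathbb S$, write $\mathbb E_v$ for expectation given $\theta\cdot X=v$. We regard polynomials in $(x,y)$ as polynomials in $(x,N)$, and put $\delta_ag=(a\cdot x)g-\partial_ag$. Gaussian integration by parts gives
$$\mathbb E_v[\delta_bg]=0\quad\text{for }b\perp\theta,\qquad\mathbb E_v[Ng]=\mathbb E_v[\partial_Ng].\tag{7}$$

**Proof of Proposition 3.1.** The normal equation for $h=1$ gives the first law. The normal equations also give $\mathbb E[\tilde f(Y-\tilde f)\mid f]=0$, that is,
$$\mathbb E[(\tilde f-Y/2)^2\mid f]=\tfrac14\mathbb E[Y^2\mid f].$$
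By Jensen's inequality, the left side is at least $\mathbb E[(f^+-m/2)^2\mid f]$. Rearranging gives the second law. Equation (4) follows from (7) with $b=w-\beta$. ∎

**Proof of Lemma 3.4.** The linear function $m-f_\Phi-\|m-f_\Phi\|^2N/\sigma$ is orthogonal to $\Phi$ and $Y$. It therefore lies in $\mathcal G_3$, and Lemma B.1 applies. This remains true when independent covariates are appended.

Suppose that $\theta$ uses $\Psi$. Then $u=\theta\cdot X-\mathbb E[\theta\cdot X\mid\Phi,Y]$ is nonzero and independent of $(\Phi,Y)$. For affine $g$, put
$$h=g-\mathbb E[g\mid\Phi,Y]\,\frac{u\,(\theta\cdot x-v)}{\|u\|^2}.$$
This polynomial has degree at most three, satisfies $\mathbb E[h\mid\Phi,Y]=0$, and equals $g$ on $\{\theta\cdot x=v\}$. ∎

Let $\Pi_\theta=I-\theta\theta^\top$. Let $\mathbb B=\{w:w\cdot(w-\beta)<\sigma^2/4\}$, which is an open ball containing $\beta$.

**Lemma B.2 (Extension and Density).** Every rule extends to a rule on $\mathbb S$. Every continuous even map on $\mathbb S$ that obeys (4) is a uniform limit of rules.

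*Proof.* Let $\Gamma$ be the zero set of $\gamma$, and put $D=\Pi_\theta(q\beta-A)$. For $M>0$, define
$$T_M=\beta-\frac{qD}{q^2+M\gamma^2}.$$
The denominator is positive on $\mathbb S$. The map $T_M$ obeys the first law and equals $T$ on $\Gamma$.

Let $O\supseteq\Gamma$ be the open set where $q\ne0$ and $\beta-D/q\in\mathbb B$. On $O$, the value $T_M$ is a convex combination of $\beta$ and $\beta-D/q$, so it lies in $\mathbb B$. On the compact set $\mathbb S\setminus O$, the function $\gamma^2$ is bounded away from zero, so $T_M\to\beta$ uniformly there. Hence $T_M$ is a rule for large $M$.

For density, replace the given map $T$ by $T'=(1-\epsilon)T+\epsilon\beta$, whose range is a compact subset of $\mathbb B$. Approximate $\beta-T'$ by an even polynomial map $D$, and take $\beta-\Pi_\theta D$. ∎

A *form* is a homogeneous polynomial. We use the following published result.

**Lemma B.3 (Reznick [12]).** If a form $Q$ is positive on $\mathbb S$, then $|\theta|^{2j}Q(\theta)$ is a sum of squares of forms for all large $j$.

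Write $[\theta]=(\theta^\alpha)_{|\alpha|=k}$ for the vector of monomials of degree $k$.

**Lemma B.4 (Normal Form).** Every rule on $\mathbb S$ can be written as $A/q$, where $A$ and $q$ are forms of the same even degree $k\ge2$, $q>0$ on $\mathbb S$, and
$$\tfrac{\sigma^2}4q^2+A\cdot(q\beta-A)=[\theta]^\top G\,[\theta]\qquad\text{for some matrix }G\succ0.\tag{8}$$

*Proof.* Multiplying $A$ and $q$ by $q$ makes the denominator positive. Multiplying monomials by powers of $|\theta|^2$ makes $A$ and $q$ forms of a common even degree $k_0\ge2$. By the strict second law, the left side $Q$ of (8) is positive on $\mathbb S$. So is $Q-\epsilon|\theta|^{2k_0}$ for small $\epsilon>0$.

Now multiply $A$ and $q$ by $|\theta|^{2j}$, and put $k=k_0+2j$. By Lemma B.3, for large $j$ the left side of (8) becomes a sum of squares plus
$$\epsilon|\theta|^{2k}=\epsilon\sum_{|\alpha|=k}\binom k\alpha\theta^{2\alpha}.$$
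The first part has a positive semidefinite Gram matrix, and the second has a positive definite one. ∎

**Proof of Theorem 3.5.** By Lemmas B.2 and B.4, we may assume that $\Gamma=\mathbb S$ and that (8) holds.

*Step 1: null coordinates.* We choose a vector $V=(V_\alpha)_{|\alpha|=k}$ of null polynomials such that
$$\mathbb E[VV^\top\mid X]=G^{-1},\qquad\mathbb E[Vg\mid X]=0\quad\text{for all polynomials }g(x,N)\text{ of degree at most }\ell.\tag{9}$$
For the first claim of the theorem, take $V=G^{-1/2}Z$, where the entries of $Z$ are normalized Hermite polynomials in $N$ of distinct degrees above $\ell$.

For the second claim, append independent covariates $U\sim\mathcal N(0,G^{-1}/2)$ and take $V=(N^2-1)U$. We keep writing $X$ for the original covariates. In both cases, $\psi(x)V_\alpha$ is null with respect to the full covariate vector, for every polynomial $\psi$.

For a form $p=\sum_\alpha p_\alpha\theta^\alpha$ of degree $k$, write $V[p]=\sum_\alpha p_\alpha V_\alpha$.

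*Step 2: the class.* For $g\in\mathcal G$, define its *lift*
$$\hat g=g-\sum_{i=1}^d\mathbb E[\partial_ig\mid X]\;V[q\beta_i-A_i]-\frac\sigma2\,\mathbb E[\partial_Ng\mid X]\;V[q].$$
Let $\lambda_a$ be the linear form with coefficient vector $a$. For $a,b\in\mathbb R^d$, a form $p$ of degree $k-1$, and a polynomial $\psi(x)$ of degree at most $\ell$, define
$$W(a,b,p,\psi)=(\delta_a\psi)\,V[\lambda_bp]-(\delta_b\psi)\,V[\lambda_ap].$$
Let $\mathcal H$ be the span of all lifts and all functions $W$. It is finite-dimensional, contains $\hat1=1$, and is equivalent to $\mathcal G$.

With the second choice of $V$, its degree is at most $\ell+4$. Every added term then has conditional mean zero given $(\Phi,Y)$, because $U$ is centered and independent of $(X,Y)$. So $\mathcal G\subset\mathcal H_{2,\Phi}$ implies $\mathcal H\subset\mathcal H_{2,\Phi}$.

*Step 3: the residual.* Fix a saturated direction $\theta$ and a level $v$. Put $r=\beta-T(\theta)$, so that $r\perp\theta$ by the first law. Define
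$$\zeta=\frac{V^\top G[\theta]}{q(\theta)},\qquad\xi=r\cdot X+\frac\sigma2N+\zeta,\qquad F=Y-\xi=T(\theta)\cdot X+\frac\sigma2N-\zeta.$$
We will show that $F$ is the pseudolabel. By (9), for every polynomial $\psi(x)$ and every form $p$ of degree $k$,
$$\mathbb E_v\big[\psi\,V[p]\,\xi\big]=\mathbb E_v[\psi]\;\frac{p(\theta)}{q(\theta)}.\tag{10}$$
By (7) and (9), every $g\in\mathcal G$ satisfies
$$\mathbb E_v[g\xi]=\sum_ir_i\,\mathbb E_v[\partial_ig]+\frac\sigma2\,\mathbb E_v[\partial_Ng].$$
By (10), the correction terms of the lift cancel this exactly, so $\mathbb E_v[\hat g\xi]=0$.

Equation (7) also gives $\mathbb E_v[\delta_a\psi]=(a\cdot\theta)\,\mathbb E_v[\delta_\theta\psi]$. By (10), each of the two terms of $W$ then has inner product $(a\cdot\theta)(b\cdot\theta)\,\mathbb E_v[\delta_\theta\psi]\,p(\theta)/q(\theta)$ with $\xi$. So $\mathbb E_v[W\xi]=0$, and
$$\mathbb E_v[h\xi]=0\qquad\text{for all }h\in\mathcal H.\tag{11}$$
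Finally, (7), (9) and (8) give
$$\mathbb E_v[F\xi]=T(\theta)\cdot r+\frac{\sigma^2}4-\frac{[\theta]^\top G[\theta]}{q(\theta)^2}=0.\tag{12}$$

*Step 4: the class on a level set.* Let $\mathcal H_v$ be the restriction of $\mathcal H$ to $\{\theta\cdot x=v\}$.

*Claim.* Let $w=\sum_\alpha c_\alpha(x)V_\alpha$ with $\deg c_\alpha\le\ell-1$. If $\mathbb E_v[w\xi]=0$, then $w\in\mathcal H_v$.

Let $b\perp\theta$ and $\deg\psi\le\ell-1$, and put $\psi'=(v-\theta\cdot x)\psi$. On the hyperplane, $\delta_\theta\psi'=\psi$ and $\delta_b\psi'=0$. So $W(\theta,b,p,\psi')$ restricts to $\psi V[\lambda_bp]$. The products $\lambda_bp$ span the forms of degree $k$ that vanish at $\theta$. Hence
$$\psi\,V[p']\in\mathcal H_v\qquad\text{whenever }p'(\theta)=0\text{ and }\deg\psi\le\ell-1.\tag{13}$$
Next let $\deg\psi\le\ell-2$. The first term of $W(\theta,b,\lambda_\theta^{k-1},\psi)$ is covered by (13). So its second term also lies in $\mathcal H_v$:
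$$(\delta_b\psi)\,V[\lambda_\theta^k]\in\mathcal H_v.\tag{14}$$

Every form of degree $k$ is a multiple of $\lambda_\theta^k$ plus a form that vanishes at $\theta$. By (13) and (11), we may therefore assume that $w=c(x)V[\lambda_\theta^k]$ with $\deg c\le\ell-1$. Then (10) gives $\mathbb E_v[c]=0$.

Expand $c$ on the hyperplane in products of Hermite polynomials, using orthonormal coordinates of $\theta^\perp$. The constant term vanishes. Every other term has the form $\delta_b\psi$ with $b\perp\theta$ and $\deg\psi\le\ell-2$. So (14) proves the claim.

*Step 5: conclusion.* By saturation, some $g\in\mathcal G$ equals $T(\theta)\cdot x+\frac\sigma2N$ on the hyperplane. There
$$F-\hat g=(g-\hat g)-\zeta.$$
This has the form required by the claim, and it is orthogonal to $\xi$ by (11) and (12). Hence $F\in\mathcal H_v$. Together with (11), this shows that $F$ is the pseudolabel.

The conditional mean of $F$ given the covariates is $T(\theta)\cdot X$. Also $\langle F-\theta\cdot X,N\rangle=\sigma/2$, so $\Delta\ge\sigma^2/4$. ∎

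### B.3 Structure of Trajectories

**Proof of Corollary 4.1.** We apply Theorem 3.5 to $\mathcal G_3$. By Lemma 3.4, it suffices to give a rule with the stated orbit, such that every direction at which the rule is applied uses $\Psi$. The vector $\beta$ uses $\Psi$, since $m\ne f_\Phi$.

*Statement 1.* Put $\theta_t=w_t/|w_t|$ and $\gamma_t(\theta)=1-(\theta\cdot\theta_t)^2$. Let $\Gamma$ be the zero set of $\prod_{t\le n}\gamma_t$, and take
$$T(\theta)=\sum_{t\le n}w_{t+1}\prod_{j\le n,\ j\ne t}\frac{\gamma_j(\theta)}{\gamma_j(\theta_t)}.$$

*Statement 2.* Put $e=w/|w|$. Calibration means that $\beta\cdot e=|w|>0$. Take
$$T(\theta)=(\beta\cdot\theta)\big(\theta+\epsilon(e\cdot\theta)\,\Pi_\theta e\big).$$
The first law holds, and $T\cdot(T-\beta)=0$ at $\epsilon=0$. So $T$ is a rule on $\mathbb S$ for small $\epsilon\in(0,1)$.

The direction of the orbit moves along the arc from $\beta/|\beta|$ to $e$, on which $\beta\cdot\theta>0$. Each step multiplies the tangent of its angle to $e$ by
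$$\frac{1-\epsilon(e\cdot\theta)^2}{1-\epsilon(e\cdot\theta)^2+\epsilon}\le\frac1{1+\epsilon}.$$
So the orbit converges geometrically to $T(e)=w$.

At most one point of the arc fails to use $\Psi$, and it is not the starting point. The tangent at time $t$ is a rational function of $\epsilon$ that takes its initial value at $\epsilon=0$. Hence the orbit avoids that point for all but countably many $\epsilon$.

*Statement 3.* Put $\iota(z)=\beta+\epsilon(z-z_0)$ for unit vectors $z\perp\beta$. Let $\Gamma$ consist of the unit vectors parallel to some $\iota(z)$. It is the zero set of
$$\big|\,|\beta|^2\theta-(\beta\cdot\theta)(\beta-\epsilon z_0)\big|^2-\epsilon^2(\beta\cdot\theta)^2.$$
On $\Gamma$ we have $\iota(z)=|\beta|^2\theta/(\beta\cdot\theta)$, so $z$ is an even rational function of $\theta$ without poles. Take
$$T=\frac{|\beta|^2\,\iota(\tau(z))}{\iota(z)\cdot\iota(\tau(z))}.$$
The first law holds because $\iota(z)\cdot\beta=|\beta|^2$. As $\epsilon\to0$, both $\iota$ and $T$ tend uniformly to $\beta$. So for small $\epsilon$, the map $T$ is a rule and every point of $\Gamma$ uses $\Psi$. ∎

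**Proof of Theorem 4.2.** Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. We may assume that it halts with its head on the first cell and then repeats its configuration.

*Encoding.* Given an input, encode each tape cell, with the head marker and state, by a constant number of signs. Configurations are then vectors $z\in\{\pm1\}^n$. Let $z^0$ be the initial configuration, $\tau$ the step map, and $a(z)\in\{0,1\}$ the indicator of acceptance.

The function $a$ and each coordinate of $\tau$ depend on $O(1)$ signs. So they are rational polynomials of bounded degree. After multiplying them by $z_1^2$, we also have $a(0)=0$ and $\tau(0)=0$.

*The rule.* Take $d=2+2n$, $\beta=(1,1,0,0)$ and $\Phi=X_1$, where the last two blocks have length $n$. For $\theta\in\mathbb S$, define
$$(z,z')=\tfrac{n+2}2\,(\beta\cdot\theta)\,(\theta_3,\dots,\theta_d),\qquad\bar a=a(z)+a(z'),$$
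$$J=\bar a\,(1,-1,0,0)+(1-\bar a)\,(0,0,\tau(z'),\tau(z))+(1-z_1^2-z_1'^2)\,(0,0,z^0,0).$$
Let $T=\beta+\Pi_\theta J$. This is an even polynomial map of bounded degree, and it obeys the first law.

Suppose that $\theta$ is parallel to $\beta$, or to a vector $(1,1,z,0)$ or $(1,1,0,z')$ whose nonzero block consists of signs. Then the formula for $(z,z')$ returns the last two blocks of that vector, and $J\perp\theta$. So the orbit of $\beta$ is
$$\beta,\quad(1,1,z^0,0),\quad(1,1,0,\tau(z^0)),\quad(1,1,\tau^2(z^0),0),\quad\dots$$
If an accepting configuration appears, the next vector is $(2,0,0,0)$.

*The instance.* Write $T=A/q$ with $q=|\theta|^k$ and $k=O(1)$. Compute a symmetric rational matrix $G_1$ such that $A\cdot(q\beta-A)=[\theta]^\top G_1[\theta]$. Also $q^2=[\theta]^\top G_0[\theta]$ for a diagonal integer matrix $G_0\succeq I$.

Choose an integer $\sigma$ with $\sigma^2/4>\sum_{i,j}|(G_1)_{ij}|$. Then (8) holds with $G=\frac{\sigma^2}4G_0+G_1\succ0$. In particular, $T$ is a rule.

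Apply the construction in the proof of Theorem 3.5 to $\mathcal G_3$, with $V=(N^2-1)U$. A rational basis of $\mathcal G_3$ is found by linear algebra. The function $W$ is multilinear, so it suffices to take coordinate vectors for $a,b$ and monomials for $p,\psi$. Since $k$ is constant, the covariance matrix and a spanning set of $\mathcal H$ are computed in polynomial time.

*The two cases.* If the machine rejects, every iterate has coefficient one on $X_2$. So $\|f_t-f_\Phi\|\ge1$ for all $t$. If it accepts, the run reaches $2X_1$. This predictor has the same level sets as the multicalibrated predictor $f_\Phi=X_1$, so all later iterates equal $f_\Phi$. ∎

### B.4 Universality with Rounding and Bounded Density Ratios

**Proof of Theorem 5.2.** Let $U$ be the appended covariate. Choose bounded, centered, orthonormal functions $\chi_B(U)$, for example cosines. Put $\varepsilon=Y-m$ and $Z_B=\chi_B(U)\,\varepsilon$. By the strict second law, we can define $c_B>0$ by
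$$c_B^2\,\mathbb E[1_B\varepsilon^2]=\mathbb E\big[1_B\big(\varepsilon^2/4-T_B(T_B-m)\big)\big].$$
Set
$$F_B=T_B+\varepsilon/2+c_BZ_B,\qquad\xi_B=1_B\,(Y-F_B).$$
The first law gives $\mathbb E\xi_B=0$, and the choice of $c_B$ gives $\langle F_B,\xi_B\rangle=0$. For any set $C$ of original covariates,
$$\langle1_CZ_{B'},\xi_B\rangle=-c_B\,\mathbb E[1_{C\cap B}\,\varepsilon^2]\cdot1\{B'=B\}.\tag{15}$$

*The grouping functions.* By Bayes' rule, $P(dx\mid\Phi,y)=\rho(x,y)\,P(dx\mid\Phi)$. Hence $P(X\notin B\mid\Phi,Y)\ge c^2$. Define the bounded functions
$$h_B=1_BF_B-1_{B^c}\frac{\mathbb E[1_BF_B\mid\Phi,Y]}{P(X\notin B\mid\Phi,Y)}+\sum_{B'\ne B}\lambda_{B,B'}\,1_{B'\setminus B}\,Z_{B'},$$
$$h_*=\frac{m-f_\Phi}{\rho}+\sum_{B'}\lambda_{*,B'}\,1_{B'}Z_{B'}.$$
On $B$ we have $h_B=F_B$, so $h_B\perp\xi_B$. By (15) and Assumption 5.1, each coefficient $\lambda$ changes exactly one inner product with a residual $\xi_{B'}$, and does so with nonzero slope. We choose the coefficients so that all these functions are orthogonal to every $\xi_{B'}$.

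Let $\mathcal H$ be their span together with the constants. On $B$, the function $F_B$ agrees with a member of $\mathcal H$ and satisfies the normal equations. So it is the pseudolabel on $B$, and $\mathbb E[F_B\mid X,U]=T_B$. This proves statement 3.

*Identification.* The terms containing $Z_{B'}$ have conditional mean zero given $(\Phi,Y)$. Moreover,
$$\mathbb E[(m-f_\Phi)/\rho\mid\Phi,Y]=\mathbb E[m-f_\Phi\mid\Phi]=0.$$
Thus $\mathbb E[h_B\mid\Phi,Y]=\mathbb E[h_*\mid\Phi,Y]=0$. Since $\mathbb E[1/\rho\mid X]=1$, we also have $\mathbb E[h_*\mid X,U]=m-f_\Phi$. Lemma B.1 gives statement 2.

*The environments.* List the functions $h_B$ and $h_*$ as $h_1,\dots,h_{|\mathcal B|+1}$. For small $\epsilon>0$, take as density ratios the functions $1+\epsilon h_j$ and $1-\epsilon\sum_jh_j$. They lie in $[1-\eta,1+\eta]$, average to one, and span $\mathcal H$. Each has conditional mean one given $(\Phi,Y)$, so each preserves the law of $(\Phi,Y)$. This proves statement 1. ∎

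## C Limitations

Our results concern MC-Pseudolabel with exact population regressions. They are not lower bounds for other multicalibration algorithms. The classes are constructed, their dimension grows with the rule, and we make no claim about the classes used in the experiments of [17]. The degree bound and membership in $\mathcal H_{2,\Phi}$ use appended irrelevant covariates, and the hardness instances have polynomially large noise variance. Failure begins at degree two, but we do not know the least degree at which universality begins.
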